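# Randomization Cannot Replace Memory: An Exact Threshold for Dimension-Free Computation of Goldstein Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomness is known to be necessary for computing an $(\varepsilon,\delta)$-Goldstein stationary point of an $L$-Lipschitz function, for small $\varepsilon$, with dimension-free oracle complexity. We show that an algorithm must also combine many gradients in its steps, and we determine how many. Say that an algorithm has memory $k$ if it starts at the origin, carries a list of at most $k$ gradients, and moves in their span. Suppose that $\delta L$ is smaller than the bound on the initial optimality gap. If $\varepsilon<L/\sqrt{k+2}$, then no randomized algorithm with memory $k$ has finite dimension-free complexity, even with a local oracle and on $C^\infty$ functions. If $\varepsilon>L/\sqrt{k+2}$, then a simple randomized algorithm with memory $k$ has dimension-free complexity on all Lipschitz $C^1$ functions. For gradient descent we prove more. For $\varepsilon<L/\sqrt3$, any horizon, and any bound on the step sizes, there is a single function on which every choice of step sizes fails.

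**Keywords** Stationary points · Black-box optimization · Randomized algorithms · Limited memory · Lower bounds

**Mathematics Subject Classification (2020)** 68Q25 · 90C60 · 90C56

## 1 Introduction

Many nonconvex models in machine learning have a moderate Lipschitz constant but no useful bound on the variation of their gradients. This motivates the study of

$$\min_{x\in\mathbb R^d}f(x),$$

where the only quantitative assumptions are that $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. Getting near a point with a small gradient is then intractable [14]. The usual target is instead a point of Goldstein approximate stationarity, or $(\varepsilon,\delta)$-GAS point [9]. At such a point, some convex combination of gradients taken within distance $\delta$ has norm at most $\varepsilon$.

Zhang et al. [18] showed that GAS points can be computed with a number of oracle calls independent of $d$. Their algorithm and its successors [4, 7, 19] differ from gradient descent in two respects. They query random points, and they move along combinations of many past gradients. Tian and So [16] and Jordan et al. [10] proved that the first feature is indispensable.

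The construction of Tian and So raises the question of whether the second feature is needed at all. It confines the iterates to a hyperplane and places a small misleading "wedge" at each query, so that the direction of descent is never observed. The wedges are placed only after the queries are known, and a single step of random length misses them. It is therefore conceivable that gradient descent with well-chosen random step sizes is already dimension-free. More generally:

> *How many gradients must a randomized algorithm combine in order to have finite dimension-free complexity?*

### 1.1 Our Results and Techniques

An algorithm has *memory $k$* if it carries a list of at most $k$ gradients and moves in their span; see Section 2.2. Its coefficients may be random, may have either sign, and may depend on everything it has seen. Assume that $\delta L<\Delta$. Theorems 1 and 4 show the following.

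> *Algorithms with memory $k$ can reach $(\varepsilon,\delta)$-GAS points of $L$-Lipschitz $C^1$ functions in dimension-free time if $\varepsilon>L/\sqrt{k+2}$, and cannot if $\varepsilon<L/\sqrt{k+2}$.*

The hard functions in Theorem 1 have very large dimension. For algorithms that always step against a nonnegative combination of their last $k$ gradients, Theorem 2 gives a lower bound that is linear in the dimension.

One might suspect that good steps exist and are merely hard to find. For gradient descent, Theorem 3 rules this out.

> *If $\varepsilon<L/\sqrt3$, then for all $T$ and $H$ there is one $C^\infty$ function on which no sequence of step sizes in $[-H,H]$ produces an $(\varepsilon,\delta)$-GAS point among the first $T$ iterates.*

The main obstacle is that the function must be fixed before the queries are made. It must therefore show misleading gradients on essentially all of the reachable set. This is possible only if that set is thin, whereas successive steps of arbitrary length tend to fill out a solid region.

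We keep the set thin by attaching a small *label* to each gradient. The label lies in auxiliary coordinates and records where the gradient was observed. An algorithm that moves along a gradient writes this label into its own position. Only the $k$ directions in its memory then remain free at a large scale, and the next gradient can be chosen nearly orthogonal to them. Hence $k+1$ orthogonal directions can be recycled indefinitely, while one more direction, the true direction of descent, stays hidden. The simplex spanned by $k+2$ orthonormal vectors is at distance $1/\sqrt{k+2}$ from the origin.

### 1.2 Related Work

*Deterministic Lower Bounds.* The bounds in [10, 16] are linear in $d$. Kornowski [13] and Ding and Yuan [8] improved them to exponential ones. These results use resisting oracles and do not apply to randomized step sizes. We borrow from [16] the idea of a hidden coordinate along which the function decreases but which no observed gradient reveals.

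*Randomized Complexity.* Cutkosky et al. [4] obtained the rate $O(\Delta L^2\delta^{-1}\varepsilon^{-3})$. Kornowski [12] proved a matching lower bound for randomized zero-respecting algorithms. For algorithms with memory $k<L^2/\varepsilon^2-2$, we show that no dimension-free bound holds at all. Our upper bound uses the exponentially distributed step lengths of Zhang and Cutkosky [19].

*Methods with Short Memory.* Wolfe [17] and Asl and Overton [2] gave nonsmooth examples on which particular line searches fail. Daniilidis and Drusvyatskiy [5] constructed pathological subgradient sequences. On tame functions the subgradient method converges [6], and on semialgebraic functions it has rates that depend on a stratification [3]. Aggregation is the classical way to bound storage in bundle methods [11]. We know of no earlier result that excludes all randomized step-size rules or all step-size sequences.

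*Techniques.* Lemma 1 is an elementary relative of the width functions in the theory of Lipschitz differentiability [1]. The stagewise addition of rapid spirals in Section 4.4 is modeled on Nash's embedding method [15]. Hiding a parameter among too many values for bisection to find it is a familiar device; see, e.g., [14].

*Notation.* We write $[n]=\{1,\dots,n\}$. The closed unit ball is $\mathbb B$, and $[v,w]$ is the segment between the vectors $v$ and $w$. For a set $A$, we put $A^D=\{x:\operatorname{dist}(x,A)<D\}$. All norms are Euclidean.

*Organization.* Section 2 fixes the setting. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Approximate Stationarity

All objective functions in this paper are continuously differentiable, with no bound assumed on the modulus of continuity of the gradient. Thus the choice of a subgradient plays no role.

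**Definition 1 (GAS)** For $f\in C^1(\mathbb R^d)$ and $\delta>0$, let

$$\partial_\delta f(x)=\operatorname{conv}\{\nabla f(x'):\|x'-x\|\le\delta\}.$$

The point $x$ is $(\varepsilon,\delta)$-GAS if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

### 2.2 Settings

*Local Oracle.* A query at $x$ returns the germ of $f$ at $x$. In particular, it returns the value and all derivatives that exist there.

*Algorithm Class.* An algorithm queries $x^{(1)}=0,x^{(2)},\dots$. Each query is a measurable function of a random seed and the previous answers. Write $g^{(t)}=\nabla f(x^{(t)})$, and let $k\ge1$.

- $\mathcal A_k$: algorithms with *memory $k$*. Put $I_1=\emptyset$. In every run, each $t\ge2$ has a parent $\pi(t)<t$ and an index set $I_t$ such that

$$I_t\subseteq I_{\pi(t)}\cup\{\pi(t)\},\qquad |I_t|\le k,\qquad x^{(t)}\in x^{(\pi(t))}+\operatorname{span}\{g^{(s)}:s\in I_t\}.\tag{1}$$

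- $\mathcal A_k^+$: the subclass of *forward* algorithms, for which

$$x^{(t+1)}=x^{(t)}-\sum_{j=0}^{\min\{k,t\}-1}c_{t,j}\,g^{(t-j)},\qquad c_{t,j}\ge0 .$$

**Remark 1** Condition (1) restricts only the directions of the steps. An algorithm may use its entire history to choose the coefficients and the gradients to discard. It may also return to any earlier iterate, together with the list it held there.

Thus $\mathcal A_1$ contains gradient descent with any randomized step-size rule or oracle-based line search. The class $\mathcal A_2$ contains the extragradient and optimistic gradient methods. The class $\mathcal A_k$ contains proximal bundle methods that keep at most $k-1$ gradients and do not aggregate them.

*Function Class.* Fix $L,\Delta>0$ and put

$$\mathcal F_d=\{f\in C^1(\mathbb R^d):\ \|\nabla f\|\le L\text{ on }\mathbb R^d,\ \ f(0)-\inf f\le\Delta\}.$$

## 3 Memory and Dimension-Free Approximability

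### 3.1 Main Results

Our first result covers every algorithm with memory $k$.

**Theorem 1 (Memory $k$)** *Suppose that $0\le\varepsilon<L/\sqrt{k+2}$ and $0<\delta<\Delta/L$. For every integer $T\ge1$ and every $\alpha\in(0,1)$, there are a dimension $d$ and a finitely supported distribution on $\mathcal F_d\cap C^\infty$ such that every algorithm in $\mathcal A_k$ satisfies*

$$\Pr\Big[\min_{t\in[T]}\operatorname{dist}\big(0,\partial_\delta f(x^{(t)})\big)>\varepsilon\Big]\ge1-\alpha .$$

The probability is over $f$ and the seed. By averaging, each algorithm fails with probability at least $1-\alpha$ on some fixed function. For forward algorithms, a small dimension suffices.

**Theorem 2 (Forward algorithms)** *With $\mathcal A_k^+$ in place of $\mathcal A_k$, Theorem 1 holds with $d=3T+k+2$.*

For gradient descent, even complete knowledge of the function does not help.

**Theorem 3 (All step sizes)** *Suppose that $0\le\varepsilon<L/\sqrt3$ and $0<\delta<\Delta/L$. For every integer $T\ge1$ and every $H>0$, there are $d<4^T$ and $f\in\mathcal F_d\cap C^\infty$ such that every sequence*

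$$x^{(1)}=0,\qquad x^{(t+1)}=x^{(t)}-\eta_t\nabla f(x^{(t)}),\qquad |\eta_t|\le H,$$

*satisfies $\operatorname{dist}(0,\partial_\delta f(x^{(t)}))>\varepsilon$ for all $t\in[T]$.*

The threshold is attained by a forward algorithm whose coefficients do not depend on the oracle's answers.

**Theorem 4 (Matching algorithm)** *Let $\delta>0$, $\gamma\in(0,1]$, and $\varepsilon=L\sqrt{(1+\gamma)/(k+2)}$. There is an algorithm in $\mathcal A_k^+$ that, for every $d$ and every $f\in\mathcal F_d$, visits an $(\varepsilon,\delta)$-GAS point after an expected number of steps at most*

$$\frac{600\,k(k+2)\,\Delta}{\gamma^3\,\delta L}.$$

### 3.2 Discussion

*On Lower Bounds.* The algorithm of [4] achieves every accuracy with a momentum vector, which is a combination of many gradients. Theorem 1 shows that no fixed number of individual gradients can replace this one vector. An algorithm that moves only along stored gradients needs at least $L^2/\varepsilon^2-2$ of them.

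Our theorems do not cover steps outside the span in (1), such as momentum steps, quasi-Newton steps, or isotropic perturbations. The Lipschitz constants of the gradients of our hard functions depend on $T$, as the classical theory of gradient descent requires. The dimension in Theorem 1 is doubly exponential in $O(T\log((k+1)T))$ for fixed values of the other parameters.

*On Upper Bounds.* Theorems 1 and 4 show that higher derivatives, negative coefficients, backtracking, and adaptive management of the memory do not change the threshold. As in [16], success means that some iterate is GAS. We do not claim that the number of steps in Theorem 4 is optimal.

## 4 Proofs

### 4.1 Two Tools

The first lemma prescribes a function near a set on which that function is small.

**Lemma 1 (Insertion)** *Let $\emptyset\ne A\subseteq\mathbb R^d$ and $D,\mu>0$. Let $\ell\in C^\infty(A^D)$ satisfy $|\ell|\le\mu D$ on $A$. Then there is $\varphi\in C^\infty(\mathbb R^d)$, supported in $A^D$ and equal to $\ell$ near $A$, such that*

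$$|\varphi|\le3\mu D,\qquad \nabla\varphi(x)\in[0,\nabla\ell(x)]+6\mu\mathbb B\quad(x\in A^D).$$

*Proof* Consider the function of $\operatorname{dist}(\cdot,A)$ that equals $1$ up to $D/4$, equals $0$ from $3D/4$ on, and is linear in between. Mollify it at radius $D/20$ to obtain $\chi$, so that $\|\nabla\chi\|\le2/D$. Choose a smooth $\sigma$ with $\sigma(r)=r$ for $|r|\le2\mu D$, $0\le\sigma'\le1$, and $|\sigma|\le3\mu D$. Then $\varphi=\chi\,\sigma(\ell)$ works, since $\nabla\varphi=\chi\sigma'(\ell)\nabla\ell+\sigma(\ell)\nabla\chi$. □

The second lemma reduces our task to preventing descent.

**Lemma 2 (Truncation)** *Let $0\le\varepsilon<\kappa L$ and $0<\delta<\Delta/L$. There is $\beta_0\in(0,1)$, depending only on these parameters, with the following property. Let $K\subseteq\mathbb B$ be compact and convex with $\operatorname{dist}(0,K)=\kappa$. Let $F\in C^\infty(\mathbb R^d)$ satisfy $|F(0)|\le\beta_0$ and $\nabla F\in K+\beta_0\mathbb B$ everywhere. Then there is $f\in\mathcal F_d\cap C^\infty$ such that, whenever $F(x)\ge-\beta_0$,*

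$$f=\frac{L}{1+\beta_0}F\ \text{ near }x,\qquad \operatorname{dist}(0,\partial_\delta f(x))>\varepsilon .$$

*Proof* Choose $L\delta<\Delta_1<\Delta_2<\Delta$ and a smooth $\Theta\ge-\Delta_2$ with $0\le\Theta'\le1$ and $\Theta(r)=r$ for $r\ge-\Delta_1$. Take $\beta_0$ so small that

$$L\beta_0<\min\{\Delta_1-L\delta,\ \Delta-\Delta_2\},\qquad L(\kappa-\beta_0)/(1+\beta_0)>\varepsilon .$$

With $\lambda=L/(1+\beta_0)$, the function $f=\Theta(\lambda F)$ belongs to $\mathcal F_d$. If $F(x)\ge-\beta_0$, then $\lambda F>-\Delta_1$ on $x+\delta\mathbb B$. Hence $f=\lambda F$ near this ball, and $\partial_\delta f(x)\subseteq\lambda(K+\beta_0\mathbb B)$. □

### 4.2 Algorithms with Memory $k$

Put $m=k+1$. In Sections 4.2 and 4.3, a point has a hidden coordinate $y\in\mathbb R$, main coordinates $u\in\mathbb R^m$, and further label coordinates. The unit vectors for $y$ and $u$ are $e_y$ and $e_1,\dots,e_m$. Let

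$$K=\operatorname{conv}\{e_y,e_1,\dots,e_m\},\qquad \operatorname{dist}(0,K)=1/\sqrt{k+2}.$$

Take $\beta_0$ from Lemma 2 and put $\mu=\beta_0/13$.

#### 4.2.1 Labels and Anchors

Fix an integer $B>\max\{1+2/\mu^2,\ 2T+2\}$, and set

$$Q=T(m+2)+m,\qquad J=\lceil (Q+1)^T/\alpha\rceil,\qquad M=B^{J+2}.$$

We construct one function for each $j\in[J]$, using the scales

$$\tau_j=B^{-j-2},\qquad \nu_j=\frac{B^{-j-1}}{JM}.$$

They satisfy $B\nu_j\le1/(JM)\le1/M\le\tau_j$.

A *label* is an element $p=(a(p),i(p),n(p))$ of

$$\mathcal P=\{0,1/M,\dots,(M-1)/M\}^m\times[m]\times[T].$$

Its entries are a rounded position modulo $1$, a main direction, and a serial number. The ambient space consists of the points $(y,u,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^{\mathcal P}$. Let $e_p$ be the unit vector for $z_p$. For $c\in\mathbb R^{\mathcal P}$, define

$$v_p=e_{i(p)}+\mu e_p,\qquad x(c)=\sum_pc_pv_p .$$

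Thus $x(c)$ has $y=0$, $z=\mu c$, and $u_i(c)=\sum_{p:\,i(p)=i}c_p$.

To treat the origin in the same way as the labels, add a symbol $*$ with $a(*)=0$ and $c_*=1$. It does not contribute to $x(c)$. For $p\in\operatorname{supp}(c)\cup\{*\}$ and $i\in[m]$, put

$$d_{p,i}(c)=\operatorname{dist}\big(u_i(c)-a_i(p),\ \mathbb Z\big).$$

Call $c$ *$j$-clear* if $|\operatorname{supp}(c)|<T$ and the following hold:

- (C1) None of the numbers $|c_p|$ and $d_{p,i}(c)$ lies in $(\tau_j,B\tau_j)$.
- (C2) None of the numbers $|c_p|$ lies in $(\nu_j,B\nu_j)$.
- (C3) None of the fractional parts of the numbers $Mu_i(c)$ lies in $((j-1)/J,\ j/J)$.

An *anchor* of $c$ is a pair $(p,i)\in(\mathcal P\cup\{*\})\times[m]$ with $|c_p|>\tau_j$ and $d_{p,i}(c)\le\tau_j$. Call $c$ *$j$-regular* if it is $j$-clear and has an anchor. The vector $c=0$ is $j$-regular for every $j$.

Fix an ordering of all pairs $(p,i)$. To a $j$-regular $c$ we assign the following data:

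- $(p,i)$ is its first anchor, and $b$ is the element of $a_i(p)+\mathbb Z$ nearest to $u_i(c)$.
- $a$ is the rounded position, given by $a_l=\lfloor Mu_l(c)-j/J\rfloor/M \bmod 1$.
- $q=(a,i,n)$, where $n$ is the least index with $|c_{(a,i,n)}|\le\nu_j$. Such an index exists because $|\operatorname{supp}(c)|<T$.

We call $q$ the label *issued* at $c$. By construction,

$$|c_q|\le\tau_j,\qquad \operatorname{dist}\big(u_l(c)-a_l(q),\mathbb Z\big)\le2\tau_j\quad(l\in[m]).\tag{2}$$

#### 4.2.2 The Hard Functions

**Lemma 3** *For each $j\in[J]$ there is a $C^\infty$ function $F_j$ with $\nabla F_j\in K+\beta_0\mathbb B$ everywhere such that, for every $j$-regular $c$ with data $i,b,q$,*

$$F_j(y,u,z)=u_i-b+\mu z_q\quad\text{near }x(c).\tag{3}$$

*In particular, $\nabla F_j(x(c))=v_q$ and $|F_j(x(c))|\le\beta_0$.*

*Proof* Write $\tau=\tau_j$ and $\nu=\nu_j$. Let $c,c'$ be $j$-regular, and mark the data of $c'$ by primes. We first show that

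$$(i,b)\ne(i',b')\ \Longrightarrow\ \|x(c)-x(c')\|\ge\mu(B-1)\tau .\tag{4}$$

Suppose that the first anchors differ. After possibly exchanging $c$ and $c'$, the pair $(p,i)$ is an anchor of $c$ but not of $c'$. If $|c'_p|\le\tau$, then (C1) gives $|c_p|\ge B\tau$, and the coordinate $z_p$ proves (4). Otherwise $d_{p,i}(c')\ge B\tau$, and the coordinate $u_i$ proves (4). If the first anchors agree and $b\neq b'$, then $|u_i(c)-u_i(c')|\ge1-2\tau$, which also suffices.

Next,

$$q\ne q'\ \Longrightarrow\ \|x(c)-x(c')\|\ge\mu(B-1)\nu .\tag{5}$$

If $i\ne i'$, use (4). If $a_l\ne a'_l$ for some $l$, then (C3) gives $|u_l(c)-u_l(c')|\ge1/(JM)$. In the remaining case we may assume that $n<n'$. Then $|c_q|\le\nu$, while $|c'_q|\ge B\nu$ by (C2).

Let $A=\{x(c):c\text{ is }j\text{-regular}\}$. We apply Lemma 1 twice. First take $D=\mu(B-1)\tau/2$, and let $\ell=u_i-y-b$ on the open ball of radius $D$ around each $x(c)$. This is well defined by (4), and $|\ell|\le\tau\le\mu D$ on $A$. Call the resulting function $\varphi$.

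Then take $D'=\mu(B-1)\nu/2$ and $\ell'=z_q$ on the balls of radius $D'$. This is well defined by (5), and $|\ell'|\le\mu\nu\le\mu D'$ on $A$. Call the resulting function $\varphi'$.

The function $F_j=y+\varphi+\mu\varphi'$ satisfies (3). At every point, $e_y+\nabla\varphi\in K+6\mu\mathbb B$ and $\mu\|\nabla\varphi'\|\le7\mu$. Finally, $|F_j|\le2\tau\le\beta_0$ on $A$. □

#### 4.2.3 Short Memory Always Leaves an Anchor

The next lemma is the only place in this proof where the bound on the memory is used. Let $f_j$ be obtained from $F_j$ by Lemma 2.

**Lemma 4** *Run an algorithm in $\mathcal A_k$ on $f_j$, and let $t\le T$. Suppose that each earlier query has the form $x(c')$ with $c'$ $j$-regular. Then $x^{(t)}=x(c)$ for some $c$ with $|\operatorname{supp}(c)|<T$. If $c$ is $j$-clear, then it is $j$-regular.*

*Proof* Each earlier gradient is a multiple of some $v_q$, which gives the first assertion.

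Follow the parents in (1) back from $t$ to $1$. This gives a path with coefficient vectors $c^0=0,c^1,\dots,c^h=c$, where $h<T$. For $r<h$, let $q_r$ be the label issued at $c^r$, and let $S_r$ be the set of labels of the gradients in the list used for the step to $c^{r+1}$. With $S_{-1}=\emptyset$, we have

$$S_r\subseteq S_{r-1}\cup\{q_r\},\qquad |S_r|\le k,\qquad \operatorname{supp}(c^{r+1}-c^r)\subseteq S_r .$$

Call $p\in\mathcal P$ *large* if $|c_p|>\tau_j$. If no label is large, then $|u_1(c)|\le T\tau_j<B\tau_j$. By (C1), the pair $(*,1)$ is an anchor.

Otherwise, let $r$ be the last index for which $q_r$ is large. We claim that

$$|c_p-c^r_p|\le2\tau_j\qquad\text{for all }p\in\mathcal P\setminus S_r .\tag{6}$$

If $p$ is not among $q_{r+1},\dots,q_{h-1}$, then it belongs to none of $S_r,\dots,S_{h-1}$. Hence $c_p=c^r_p$.

If $p$ is among these labels, let $r'>r$ be the first index with $q_{r'}=p$. Then $p$ belongs to none of $S_r,\dots,S_{r'-1}$, so $|c_p^r|=|c_p^{r'}|\le\tau_j$ by (2). Moreover, $|c_p|\le\tau_j$ by the choice of $r$. This proves (6).

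Since $|S_r|<m$, some $i\in[m]$ differs from $i(p)$ for every $p\in S_r$. Fewer than $T$ labels occur on the path, so (6) gives $|u_i(c)-u_i(c^r)|\le2T\tau_j$. Together with (2), this yields

$$d_{q_r,i}(c)\le(2T+2)\tau_j<B\tau_j .$$

By (C1), the pair $(q_r,i)$ is an anchor. □

#### 4.2.4 Hardness

*Proof (of Theorem 1)* Let $f=f_j$ with $j$ uniform in $[J]$, and fix the seed of the algorithm.

Consider any $c$ with $|\operatorname{supp}(c)|<T$. Apart from the zero coefficients, conditions (C1)–(C3) make at most $Q$ comparisons of a number with an interval. The numbers do not depend on $j$. In each comparison, the intervals for different $j$ are disjoint and are ordered monotonically in $j$. Therefore $c$ fails to be $j$-clear for at most $Q$ values of $j$.

As $j$ runs through the remaining values, each comparison changes its outcome at most once. For fixed $c$, these outcomes determine the data $i,b,q$. By (3), the oracle's answer at $x(c)$ therefore takes at most $Q+1$ values over all $j$ for which $c$ is $j$-regular.

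Now restrict attention to those $j$ for which the first $t-1$ queries are $j$-regular. By induction, they give at most $(Q+1)^{t-1}$ sequences of answers. Each such sequence determines the next query. By Lemma 4, that query is $j$-regular for all but at most $Q$ of the values of $j$ giving this sequence.

Hence the number of $j$ for which one of the first $T$ queries is not $j$-regular is at most

$$Q\sum_{t=1}^{T}(Q+1)^{t-1}<(Q+1)^T\le\alpha J .$$

For every other $j$, Lemmas 2 and 3 show that none of these queries is $(\varepsilon,\delta)$-GAS. Averaging over the seed completes the proof. □

### 4.3 Forward Algorithms

A forward algorithm cannot undo a step. This allows us to use the main directions in cyclic order and to store each label in a plane.

*Proof (of Theorem 2)* **The function.** We use the coordinates $y$, $u$, and $(\zeta_n,z_n)\in\mathbb R\times\mathbb C$ for $n\in[T]$. The real dimension is $3T+k+2$. Subscripts of $u$ and of the main unit vectors are read modulo $m$.

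In this proof, set $B=8/\mu^2$ and $J=\lceil T^2/\alpha\rceil$. Let $j_1,\dots,j_T$ be independent and uniform in $[J]$, and put

$$\rho_n=B^{-nJ},\qquad \tau_n=B^{-(n-1)J-j_n}.$$

Thus $B\tau_{n+1}\le\rho_n\le\tau_n$. Let $N:\mathbb C\to\mathbb R$ be smooth and $1$-Lipschitz, with $N(z)=|z|$ for $|z|\ge1/2$. Define

$$\xi_1=u_1-y,\qquad \xi_n=\rho_{n-1}\operatorname{Arg}\big(-\bar z_{n-1}\,e^{\mathrm i(u_n-y)/\rho_{n-1}}\big)\quad(n\ge2),$$

$$\ell_n=\xi_n+\mu\zeta_n+\mu\rho_n\Big(1-N\big(z_n/\rho_n-e^{\mathrm iu_{n+1}/\rho_n}\big)\Big).$$

These functions are not random. Let $A_n$ be the set defined by

$$y=0,\qquad |\xi_n|\le2\tau_n,\qquad |\zeta_n|,|z_n|\le\mu\tau_n,$$

and, if $n\ge2$, also by

$$|z_{n-1}|\ge\mu B\tau_{n-1}/2,\qquad \zeta_l\le-\mu B\tau_l\quad(l<n).$$

Put $D_n=3\tau_n/\mu$. On $A_n$ we have $|\ell_n|\le3\tau_n=\mu D_n$.

For $n\ge2$, we have $|z_{n-1}|\ge\rho_{n-1}/\mu$ on $A_n^{D_n}$. Wherever $\xi_n$ is smooth in this set, its gradient is $e_n-e_y$ plus a vector of norm at most $\mu$ in the $z_{n-1}$-plane. Following segments from $A_n$, we get $|\xi_n|\le2\tau_n+2D_n\le\rho_{n-1}$, so the branch cut is never met. Thus, for every $n$, the function $\ell_n$ is smooth on $A_n^{D_n}$, and $\nabla\ell_n\in e_n-e_y+4\mu\mathbb B$ there.

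These neighborhoods are disjoint. Indeed, for $l<n$ we have $\zeta_l\le-5\tau_l/\mu$ on $A_n^{D_n}$ and $\zeta_l\ge-4\tau_l/\mu$ on $A_l^{D_l}$.

Let $\varphi_n$ be given by Lemma 1, and put $F=y+\sum_n\varphi_n$. Then $\nabla F\in K+10\mu\mathbb B$. Moreover, $F=y+\ell_n$ near $A_n$, and $|F|\le\beta_0$ on $A_n$. Let $f$ be given by Lemma 2. No point of any $A_n$ is $(\varepsilon,\delta)$-GAS for $f$.

**The trajectory.** Say that a point of $A_n$, and the gradient there, have *phase* $n$. The origin has phase $1$. Write the steps in terms of $\nabla F$, and let $C_n\ge0$ be the total coefficient placed so far on gradients of phase $n$.

Call a step from phase $n$ a *hit* if it results in $C_n\in(\tau_n,B\tau_n)$. We prove by induction that, before the first hit, the following hold:

- (a) A step from phase $n$ ends in phase $n$ if $C_n\le\tau_n$, and in phase $n+1$ if $C_n\ge B\tau_n$.
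- (b) All iterates of phase $n$ have the same value $u_n^*$ of the coordinate $u_{n+1}$.
- (c) With $a_n=e^{\mathrm iu_n^*/\rho_n}$, each observed gradient of phase $n$ is the sum of $e_n$, a component $\mu$ along $\zeta_n$, a component $\mu a_n$ in the $z_n$-plane, and, if $n\ge2$, a component of norm at most $\mu$ in the $z_{n-1}$-plane.

Consider a step that is not a hit, and let $n$ now denote the phase that (a) predicts for the new iterate. Then $C_n\le\tau_n$ and $C_l\ge B\tau_l$ for $l<n$. No gradient of phase greater than $n$ has been seen. By (c), the new iterate has $y=0$ and $\zeta_l=-\mu C_l$ for all $l$. It also has $z_n=-\mu C_na_n$, which is read as $0$ on entering phase $n$. If $n=1$, then $\xi_1=-C_1$, so the iterate lies in $A_1$.

If $n\ge2$, then (c) also gives

$$|z_{n-1}+\mu C_{n-1}a_{n-1}|\le\mu C_n .$$

Since the first iterate of phase $n-1$, the last $k$ gradients have always had phases in $\{n-k,\dots,n\}$. These phases are distinct modulo $m$, so $u_n=u^*_{n-1}-C_n$. Consequently,

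$$|z_{n-1}|\ge\mu B\tau_{n-1}/2,\qquad |\xi_n|\le C_n+2\rho_{n-1}C_n/C_{n-1}\le2\tau_n .$$

This proves (a).

Steps within phase $n$ use only gradients of phases $n-k+1,\dots,n$. None of them has a component along $e_{n+1}$, which proves (b).

At the new iterate, the argument of $N$ in $\ell_n$ is $-(1+\mu C_n/\rho_n)a_n$. The last term of $\ell_n$ therefore has gradient $\mu a_n$ in $z_n$ and derivative zero in $u_{n+1}$. This proves (c).

**The probability of a hit.** Fix the seed and $j_1,\dots,j_{n-1}$. Until there is a hit or phase $n$ is left, the answers do not depend on $j_n,\dots,j_T$. Hence the values of $C_n$ tried in phase $n$ belong to a list of at most $T$ numbers that is independent of $j_n$.

The $J$ possible intervals $(\tau_n,B\tau_n)$ are disjoint. The first hit therefore occurs in phase $n$ with probability at most $T/J$. Summing over $n$ gives at most $T^2/J\le\alpha$. □

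### 4.4 All Step Sizes at Once

The preceding functions have transition regions that an algorithm is unlikely to find. For Theorem 3 we must control those regions as well. We do so by induction on the number of steps.

Let $r=1/\sqrt2$, and let $y$ be the first coordinate of $\mathbb R^n$. Define

$$\mathbb D=\{(0,r,a):a\in\mathbb R^{n-2},\ \|a\|\le r\},\qquad K=\operatorname{conv}(\{e_y\}\cup\mathbb D).$$

We use the same symbols in every dimension. Note that $K\subseteq\mathbb B$ and

$$\operatorname{dist}(0,K)^2=\min_{\lambda\in[0,1]}\big(\lambda^2+(1-\lambda)^2/2\big)=1/3 .$$

Fix $H>0$. The reachable sets of a smooth function $F$ are

$$R_0(F)=\emptyset,\qquad R_1(F)=\{0\},\qquad R_{t+1}(F)=\{x-\eta\nabla F(x):x\in R_t(F),\ |\eta|\le H\}\quad(t\ge1).$$

They are compact and increasing. Put $n_1=2$ and $n_{t+1}=4n_t+2$, so that $n_t<4^t$.

**Lemma 5** *For every $t\ge1$ and $\beta>0$ there is $F\in C^\infty(\mathbb R^{n_t})$ such that*

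$$|F-y|<\beta\ \text{ and }\ \operatorname{dist}(\nabla F,K)<\beta\ \text{ everywhere},\qquad |\partial_yF|<\beta\ \text{ on }R_t(F).\tag{7}$$

*Proof* For $t=1$, apply Lemma 1 to $A=\{0\}$ and $\ell(y,s)=rs-y$ with small $\mu$ and $D$, and put $F=y+\varphi$.

Now let $F$ satisfy (7) on $\mathbb R^n$, where $n=n_t$ and $\beta$ is small. We construct a function $G$ on $\mathbb R^{4n+2}$ satisfying (7) for $t+1$, with $O(\beta)$ in place of $\beta$. All constants in $O(\cdot)$ are absolute. Since $\beta$ is arbitrary, this suffices.

**Step 1: Adding labels.** Define the open sets

$$U=\{x:|\partial_yF(x)|<\beta\},\qquad V=\{x:x-\eta\nabla F(x)\in U\text{ for all }|\eta|\le H\}.$$

Then $R_t(F)\subseteq U$ and $R_{t-1}(F)\subseteq V$. The set $C=R_t(F)\setminus V$ is a compact subset of $U\setminus R_{t-1}(F)$. If it is empty, take $G(x,w)=F(x)$.

Otherwise, choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $C$ and has compact support in $U\setminus R_{t-1}(F)$. Choose also $h\in(0,H)$ such that $x-\eta\nabla F(x)\in U$ whenever $x\in C$ and $|\eta|\le h$.

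Write $\nabla F(x)=(\lambda(x),\sigma(x),a(x))$. By (7), we have $\|a\|<r+\beta$ everywhere and $\sigma=r+O(\beta)$ on $U$. Hence the functions

$$\theta=\sqrt{(r+\beta)^2-\|a\|^2},\qquad \tilde a=(a,\theta),\qquad v=(\lambda,\sigma,\tilde a)$$

are smooth, and $\|\tilde a\|=r+\beta$. Define the label map $\Lambda:\mathbb R^n\to\mathbb R^{3n+2}$ by

$$\Lambda(x)=\Big(\theta(x),\ \mu_1,\ \mu_1x,\ \big(\mu_1\cos(x_l/\rho),\ \mu_1\sin(x_l/\rho)\big)_{l\in[n]}\Big).$$

Here $\mu_1>0$ is so small that the entries after the first have total norm at most $\beta$ on the support of $\chi$. This choice does not depend on $\rho>0$, which is fixed in Step 2.

Apply Lemma 1 to $A=\mathbb R^n\times\{0\}$ and $\ell(x,w)=\chi(x)\langle\Lambda(x),w\rangle$, with $\mu=\beta$. Take $D\le1$ so small that $\|\nabla_x\ell\|\le\beta$ on $A^D$. Call the result $\varphi_1$, and let $F_1(x,w)=F(x)+\varphi_1(x,w)$. Then

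$$\nabla F_1(x,0)=(\nabla F(x),\chi(x)\Lambda(x)).$$

At a general point,

$$\nabla F_1(x,w)=(\nabla F(x),\ \vartheta\chi(x)\theta(x),\ 0)+O(\beta)\quad\text{for some }\vartheta\in[0,1].$$

Where $\chi(x)\ne0$, this vector is within $O(\beta)$ of $\mathbb D$. Therefore, everywhere,

$$F_1-y=O(\beta),\qquad \operatorname{dist}(\nabla F_1,K)=O(\beta),\qquad \partial_yF_1(x,w)=\lambda(x)+O(\beta).\tag{8}$$

Since $\chi$ vanishes on $R_{t-1}(F)$, we have $R_t(F_1)=R_t(F)\times\{0\}$. By the choice of $V$ and $h$,

$$R_{t+1}(F_1)\subseteq(U\times\mathbb R^{3n+2})\cup P,\tag{9}$$

where

$$P=\{\Psi(x,\eta):x\in C,\ h\le|\eta|\le H\},\qquad \Psi(x,\eta)=\big(x-\eta\nabla F(x),\ -\eta\Lambda(x)\big).$$

**Step 2: The new reachable points form a thin set.** The entries $-\eta\mu_1$ and $-\eta\mu_1x$ of $\Psi$ determine $(x,\eta)$ smoothly when $\eta\ne0$. Thus $\Psi$ embeds $\mathbb R^n\times(\mathbb R\setminus\{0\})$ as a submanifold $\mathcal M\supseteq P$. On $\mathcal M$, define

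$$\nu(\Psi(x,\eta))=(-1,\ r,\ -\tilde a(x),\ 0).$$

Then $e_y+\nu$ is within $\beta$ of $\mathbb D$. We claim that, for sufficiently small $\rho$,

$$|\langle\nu,\xi\rangle|=O(\beta)\quad\text{for every unit tangent vector }\xi\text{ of }\mathcal M\text{ at a point of }P.\tag{10}$$

Write $\xi=D\Psi(x,\eta)[\dot x,\dot\eta]$. In the plane of the $l$-th circle, the component of $\xi$ tangent to the circle has length $|\eta|\mu_1|\dot x_l|/\rho$. Hence $\|\dot x\|\le\rho/(h\mu_1)$.

The first $n+1$ entries of $\Psi$ are $(x,0)-\eta v(x)$ and do not involve $\rho$. By compactness, for small $\rho$ the first $n+1$ entries of $\xi$ are therefore within $\beta$ of $-\dot\eta\,v(x)$. As $\|v\|\ge1/2$, it follows that $|\dot\eta|\le4$. Finally, on $C\subseteq U$,

$$\langle(-1,r,-\tilde a),v\rangle=-\lambda+r\sigma-(r+\beta)^2=O(\beta).$$

This proves (10).

**Step 3: Correcting the gradient.** Let $\Pi$ be the normal projection of a tubular neighborhood of $\mathcal M$ onto $\mathcal M$, and put

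$$\Xi(X)=\langle\nu(\Pi X),\ X-\Pi X\rangle .$$

This function vanishes on $\mathcal M$, where its gradient is the normal component of $\nu$. By (10), we have $\nabla\Xi=\nu+O(\beta)$ on $P$. By continuity, $e_y+\nabla\Xi$ is within $O(\beta)$ of $\mathbb D$ on $P^{D'}$ for all small $D'>0$.

Lemma 1 with $A=P$ and $\mu=\beta$ now gives a function $\varphi_2$, supported in $P^{D'}$, such that

$$|\varphi_2|\le3\beta D',\qquad \operatorname{dist}(e_y+\nabla\varphi_2,K)=O(\beta),\qquad \partial_y\varphi_2=-1+O(\beta)\text{ on }P.$$

Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[-\beta,\beta]$ and is within $2\beta$ of the identity on $[-\beta,1+\beta]$. Put $\tilde\lambda=\psi\circ\lambda$ and

$$G(x,w)=F_1(x,w)+\tilde\lambda(x)\,\varphi_2(x,w).$$

Take $D'\le1$ so small that $\|\varphi_2\nabla\tilde\lambda\|\le\beta$ everywhere. Clearly $G-y=O(\beta)$.

By (8), at each point $\nabla F_1=\tilde\lambda e_y+(1-\tilde\lambda)g+O(\beta)$ for some $g\in\mathbb D$. Hence

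$$\nabla G=\tilde\lambda\,(e_y+\nabla\varphi_2)+(1-\tilde\lambda)\,g+O(\beta).$$

This vector is within $O(\beta)$ of $K$. On $P$, its $y$-component is $O(\beta)$.

On the open set $U\times\mathbb R^{3n+2}$ we have $G=F_1$, so $\partial_yG=O(\beta)$ there too. This set contains $R_t(F_1)$, and therefore $R_{t+1}(G)=R_{t+1}(F_1)$. Now (9) completes the induction. □

*Proof (of Theorem 3)* Take $\beta_0$ from Lemma 2 with $\kappa=1/\sqrt3$. Apply Lemma 5 with $t=T$, step bound $HL$, and $\beta=\beta_0/(1+THL)$.

Each of the first $T-1$ steps changes $y$ by at most $HL\beta$. Hence $|F|\le\beta_0$ on $R_T(F)$. The function $f$ given by Lemma 2 equals $LF/(1+\beta_0)$ near $R_T(F)$ and has no $(\varepsilon,\delta)$-GAS point in this set. By induction, the first $T$ terms of every sequence in the theorem lie in $R_T(F)$. □

### 4.5 The Matching Algorithm

*Proof (of Theorem 4)* Put

$$n=\lceil100k/\gamma^2\rceil,\qquad \eta=\frac{\delta}{2nL},\qquad w_j=\frac{2(k-j)}{k(k+1)}\quad(0\le j<k).$$

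The weights $w_j$ sum to $1$. The algorithm runs in epochs of $n-1$ steps. An epoch starting at $x_0$ performs

$$x_{t+1}=x_t-\eta s_tv_t,\qquad v_t=\sum_{j=0}^{k-1}w_jg_{t-j}\qquad(0\le t\le n-2).$$

The $s_t$ are independent exponential random variables with mean $1$. Here $g_t=\nabla f(x_t)$ for $0\le t<n$, and $g_t=0$ otherwise. The next epoch starts at $x_{n-1}$. This algorithm belongs to $\mathcal A_k^+$.

Condition on the start of an epoch, and suppose that $x_0$ is not $(\varepsilon,\delta)$-GAS. Let

$$D=f(x_0)-f(x_{n-1}),\qquad S=\sum_{t=0}^{n-2}\langle g_{t+1},v_t\rangle,\qquad \bar g=\frac1n\sum_{t=0}^{n-1}g_t .$$

For a Lipschitz $C^1$ function $h$, integration by parts gives $\mathbb E[h(s_t)]-h(0)=\mathbb E[h'(s_t)]$. As in [19], we apply this along each step to obtain

$$\mathbb E D=\eta\,\mathbb E S.\tag{11}$$

Expanding the squares shows that

$$\sum_{t=0}^{n+k-1}\Big\|\sum_{j=0}^kg_{t-j}\Big\|^2=(k+1)\sum_{t=0}^{n-1}\|g_t\|^2+k(k+1)S .$$

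The $n+k$ vectors on the left sum to $(k+1)n\bar g$. By the Cauchy–Schwarz inequality,

$$(k+1)^2\|\bar g\|^2\le\Big(1+\frac kn\Big)(k+1)\Big(L^2+\frac{kS}{n}\Big).\tag{12}$$

To reach the exact threshold we use one more gradient, which the algorithm need not query. By the mean value theorem, $D=\langle g^*,x_0-x_{n-1}\rangle$ for the gradient $g^*$ at some point of $[x_0,x_{n-1}]$.

Let $Z=\sum_{t=0}^{n-2}(s_t-1)v_t$. This is a sum of martingale differences, so $\mathbb E\|Z\|\le L\sqrt n$. In $\sum_{t=0}^{n-2}v_t$, every gradient has total weight $1$ except the last $k$, whose weights lie in $[0,1]$. Hence

$$\langle g^*,\bar g\rangle\le\frac{D}{\eta n}+\frac{L(kL+\|Z\|)}{n}.\tag{13}$$

By Chebyshev's inequality, $\sum_ts_t\le2n$ with probability at least $1-1/n$. On this event the epoch stays in $x_0+\delta\mathbb B$. The vector $((k+1)\bar g+g^*)/(k+2)$ then belongs to $\partial_\delta f(x_0)$, so its norm exceeds $\varepsilon$. Expanding its squared norm and using (11)–(13), we get

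$$(k+2)L^2(1+\gamma)\Big(1-\frac1n\Big)\le(k+2)L^2\Big(1+\frac{3k}n+\frac2{\sqrt n}\Big)+c\,\frac{\mathbb E D}{\eta n},$$

where

$$0<c=(k+1)\big(k(1+k/n)+2\big)\le2(k+2)^2 .$$

The choice of $n$ gives $(3k+2)/n+2/\sqrt n\le\gamma/4$. Therefore

$$\mathbb E D\ge\frac{3\gamma L^2\eta n}{8(k+2)}\ge\frac{\gamma\delta L}{6(k+2)} .$$

Let $N$ be the number of epochs completed before the first epoch that starts at a GAS point. For every integer $N_0$, the total decrease of $f$ in the first $\min\{N,N_0\}$ epochs is at most $\Delta$. Summing the conditional bounds gives

$$\mathbb E\min\{N,N_0\}\le\frac{6(k+2)\Delta}{\gamma\delta L}.$$

Let $N_0\to\infty$ and multiply by $n-1\le100k/\gamma^2$. □

## 5 Concluding Remarks

For $\delta<\Delta/L$, we have shown that $L/\sqrt{k+2}$ is the threshold for dimension-free computation of GAS points by algorithms with memory $k$. Together with [10, 16], this shows that methods moving along past gradients need both randomness and long combinations of gradients to reach high accuracy. For gradient descent below $L/\sqrt3$, no dimension-free bound holds even when the step sizes are chosen from a bounded range with full knowledge of the function.

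Three questions remain open: whether Theorem 3 extends to memory $k\ge2$, whether Theorem 1 holds in dimension polynomial in $T$, and what happens at $\varepsilon=L/\sqrt{k+2}$ exactly.

## References

1. Alberti, G., Csörnyei, M., Preiss, D.: Differentiability of Lipschitz functions, structure of null sets, and other problems. In: Proceedings of the International Congress of Mathematicians (2010)
2. Asl, A., Overton, M.L.: Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. Optimization Methods and Software **35**(2), 223–242 (2020)
3. Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026)
4. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: International Conference on Machine Learning (2023)
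5. Daniilidis, A., Drusvyatskiy, D.: Pathological subgradient dynamics. SIAM Journal on Optimization **30**(2), 1327–1338 (2020)
6. Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics **20**(1), 119–154 (2020)
7. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In: Advances in Neural Information Processing Systems, vol. 35 (2022)
8. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
9. Goldstein, A.: Optimization of Lipschitz continuous functions. Mathematical Programming **13**(1), 14–22 (1977)
10. Jordan, M., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. In: Conference on Learning Theory, pp. 4570–4597 (2023)
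11. Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Mathematical Programming **27**, 320–341 (1983)
12. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
13. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)
14. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. Journal of Machine Learning Research **23**(314), 1–44 (2022)
15. Nash, J.: $C^1$ isometric imbeddings. Annals of Mathematics **60**(3), 383–396 (1954)
16. Tian, L., So, A.M.C.: No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. Mathematical Programming (2024)
17. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Mathematical Programming Study **3**, 145–173 (1975)
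18. Zhang, J., Lin, H., Jegelka, S., Jadbabaie, A., Sra, S.: Complexity of finding stationary points of nonsmooth nonconvex functions. In: International Conference on Machine Learning, pp. 11173–11182 (2020)
19. Zhang, Q., Cutkosky, A.: Random scaling and momentum for non-smooth non-convex optimization. In: International Conference on Machine Learning (2024)
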